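\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Shrink}{\mathsf{Shrink}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Med}{\mathsf{Med}}
\newcommand{\Deb}{\mathsf{Deb}}
\newcommand{\Est}{\mathsf{Est}}
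\newcommand{\Upd}{\mathsf{Upd}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Acceleration Under Unobserved Gradient Delays:\\ Near-Optimal Rates Without Time Stamps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth stochastic convex optimization over a constraint set when gradients arrive with arbitrary delays that are never revealed. Our main algorithm knows nothing about the smoothness $L$, the noise level $\sigma$ or the delays. After $T$ rounds on a domain of diameter $D$, its error is $T^{o(1)}(LD^2(1+\rho)^2/T^2+\sigma D/\sqrt T)$, where $\rho^2$ is the mean squared delay. It also adapts to unknown strong convexity. We then determine, up to a factor $T^{o(1)}$, the minimax error as a function of the average delay $\mu$, at every noise level. Hiding the delays adds the term $\min\{LD^2\mu/T,\ \sigma D\sqrt{\mu/T}\}$ to the accelerated rate that is attainable with time stamps.
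\end{abstract}

\section{Introduction}

In asynchronous training, a server updates its model with gradients that were computed at older models. Most recent methods control this staleness by reading the delay of each gradient and then discarding or down-weighting the old ones. Their step sizes or batch sizes usually depend on the smoothness and the noise level as well.

\citet{aviv} showed that none of this information is needed for convergence. Their algorithm is \emph{blind}: it sees the gradient vectors, but not the rounds in which they were requested. Let $\mu$ and $\rho$ be the mean and the root mean square of the delays. Their main theorem bounds the excess loss, without any tuning to $L$, $\sigma$ or the delays, by
\begin{equation}\label{eq:old}
O\left(\frac{LD^2(1+\rho)}{T^{3/2}}+\frac{LD^2\mu}{T}+\frac{\sigma D}{\sqrt T}\right).
\end{equation}
They left acceleration for future work. \citet{attia} later obtained accelerated rates, which imply
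\begin{equation}\label{eq:stamped}
O\left(\frac{LD^2(1+\mu)^2}{T^2}+\frac{\sigma D}{\sqrt T}\right).
\end{equation}
However, their method reads every delay, and its delay-adaptive version is tuned with $L$ and $\sigma$. To our knowledge, \eqref{eq:old} has remained the best guarantee for a blind method under arbitrary delays.

We show that blind methods can be accelerated, and that they nevertheless cannot reach \eqref{eq:stamped}.

\textbf{Contributions:}
\begin{itemize}
\item We give a blind algorithm, with no knowledge of $L$, $\sigma$ or the delays, whose excess loss is
\begin{equation}\label{eq:new}
T^{o(1)}\left(\frac{LD^2(1+\rho)^2}{T^2}+\frac{\sigma D}{\sqrt T}\right)
\end{equation}
(Theorem~\ref{thm:main}). A delay $\tau$ is now charged $(\tau/T)^2$, where \eqref{eq:old} charges $\tau/T$. The noise term thus dominates for delays up to $T^{3/4}$ instead of $T^{1/2}$. A final comparison step also retains \eqref{eq:old} up to a constant factor.
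\item For $H$-strongly convex objectives, the same algorithm has a delay term of order $T^{o(1)}((1+\rho)/T)^4$, without knowing $H$ (Theorem~\ref{thm:sc}). The method of \citet{aviv} needs $H$ and gives $(\rho/T)^2$.
\item We show that, up to $T^{o(1)}$, the minimax excess loss of blind algorithms under average delay $\mu$ is
\begin{equation}\label{eq:minimax}
\frac{LD^2(1+\mu)^2}{T^2}+\frac{\sigma D}{\sqrt T}
+\min\left\{\frac{LD^2\mu}{T},\ \sigma D\sqrt{\frac{\mu}{T}}\right\}
\end{equation}
(Theorems~\ref{thm:avg} and~\ref{thm:lower}). The last term is the cost of not observing the delays.
\item We prove that no moment of order below two can replace $\rho$ in \eqref{eq:new}, and that \eqref{eq:minimax} cannot be attained without some prior knowledge.
\end{itemize}

Our construction uses several known tools. These are the inexact accelerated proximal point method \citep{guler,ms,catalyst}, subproblems restricted to balls \citep{carmon}, and recursive regularization for making gradients small \citep{allenzhu,foster,loz}. For \eqref{eq:minimax} we add the median of means \citep{ny,hsu} and randomized multilevel debiasing \citep{rhee,asi}, which \citet{dorfman} combined with robust aggregation. The idea of limiting the effect of staleness by keeping nearby queries close is due to \citet{aviv}. Our addition is a recursion that tests each proximal step on its own time scale and repeats the steps that fail.

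\subsection{Related Work}

Tight non-accelerated rates for fixed or bounded delays were given by \citet{arjevani} and \citet{stich}. For arbitrary delays, \citet{cohen}, \citet{koloskova} and \citet{mishchenko} obtained rates in terms of the average delay or the number of machines, using filters or step sizes that depend on the origin of each gradient. The mini-batching methods of \citet{tyurin} and \citet{attia} are accelerated, and the latter adapts to the best quantile of the delays. Both discard stale gradients. The ordered momentum of \citet{dahan} weights each gradient according to its time stamp.

Acceleration is also known when the delay, or a bound on it, is built into the algorithm. \citet{dream} treat exact gradients with a fixed delay, and \citet{kluger} treat stochastic gradients delayed by one step. Feedback without time stamps has been studied in online learning \citep{quanrud,wan}, where the goal is low regret on adversarial losses.

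Section~\ref{sec:setting} sets up the model. Section~\ref{sec:convex} presents the algorithms and their guarantees, Section~\ref{sec:sc} treats strong convexity, and Section~\ref{sec:lower} gives the lower bounds. The appendices contain the full proofs.

\section{Problem Formulation}\label{sec:setting}

We minimize a differentiable convex function $f$ over a known compact convex set $\K\subset\mathbb R^d$ of diameter $D>0$, and write $f^*$ for its minimum. In round $t=1,\dots,T$ the algorithm chooses $\x_t\in\K$ and receives
\[
\g_t=\nabla f(\x_{t-\tau_t})+\xi_t,\qquad \tau_t\in\{0,\dots,t-1\}.
\]
It never observes $\tau_t$. Let $\F_t$ be the history up to and including the choice of $\x_t$. We assume the following.
\begin{enumerate}
\item Smoothness: $\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|$ for all $\x,\y\in\K$.
\item Noise: $\E[\xi_t\mid\F_t]=0$ and $\E[\|\xi_t\|^2\mid\F_t]\le\sigma^2$.
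\item Delays: $\rho_p$ denotes a number such that $\frac1T\sum_t\tau_t^p\le\rho_p^p$ almost surely. We write $\mu=\rho_1$ and $\rho=\rho_2$.
\end{enumerate}
The delays may depend on the history. For a fixed delay sequence we take $\rho_p$ to be the exact moment, so that $\rho^2=\mu_\tau^2+\sigma_\tau^2$ in the notation of \citet{aviv}. Since $\tau_t<T$, we may always assume $\rho^2\le\mu T$. We count oracle rounds only, and treat computations with known convex sets as exact.

\paragraph{Preliminaries}
For a compact convex set $S$, let $\Pi_S$ be the Euclidean projection and let $\N_S(\y)=\{\bn:\bn^\top(\x-\y)\le0\ \forall\x\in S\}$ be the normal cone at $\y\in S$.

\begin{definition}
\emph{Residual.} For $\y\in\K$, let $\res(\y)=\dist(-\nabla f(\y),\N_\K(\y))$.
\end{definition}
If $\x^*$ is a minimizer and $\bn\in\N_\K(\y)$, then $f(\y)-f^*\le(\nabla f(\y)+\bn)^\top(\y-\x^*)$. Hence
\begin{equation}\label{eq:gap}
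f(\y)-f^*\le D\res(\y).
\end{equation}

\begin{definition}
\emph{Regularizer.} A regularizer is a function $Q(\x)=\frac\lambda2\|\x\|^2+(\text{affine})$, with curvature $\lambda(Q)=\lambda>0$. Let $P_{S,Q}(\g)=\argmin_{\x\in S}\{\g^\top\x+Q(\x)\}$.
\end{definition}
The map $P_{S,Q}$ is $1/\lambda$-Lipschitz, and the minimizer $\x^*$ of $f+Q$ on $S\subseteq\K$ satisfies $\x^*=P_{S,Q}(\nabla f(\x^*))$. So for all $\g$ and all $\bu\in\K$,
\begin{equation}\label{eq:prox}
\|P_{S,Q}(\g)-\x^*\|\le\frac{\|\g-\nabla f(\bu)\|+L\|\bu-\x^*\|}{\lambda}.
\end{equation}

\textbf{Notations.} The closed ball of radius $r$ around $\bu$ is $\mathbb B(\bu,r)$. We fix a point $\x_0\in\K$ and set
\[
\ell=\lceil5\log_2T\rceil,\qquad \Gamma=1000\ell,\qquad
R=\big\lceil e^{\sqrt{\ln T\ln\ln T}}\,\big\rceil,\qquad \omega=\sqrt R/\Gamma .
\]
The only property of the integer $R$ that the analysis needs is $\Gamma^2\le R\le T$, which gives $1\le\omega\le\sqrt R$. This holds once $T$ exceeds an absolute constant, and we assume so throughout. For smaller $T$, a minimizer of $\g_1^\top\x$ over $\K$ has residual at most $LD+\|\xi_1\|$, which meets our bounds up to a constant. Finally, $\Lambda_T$ stands for a factor $\exp(O(\sqrt{\log T\log\log T}))=T^{o(1)}$ that depends only on $T$.

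\section{Blind Acceleration for the General Convex Case}\label{sec:convex}

A blind algorithm can obtain a fresh gradient by repeating a query for longer than the delay. A moment bound, however, allows bursts of long delays. Waiting for the longest delay at every step is too slow, while ignoring a burst can corrupt the momentum.

We therefore work on many time scales. Each level makes $O(R)$ accelerated proximal steps, and the level below solves the proximal subproblems. The lower level may fail during a burst. Its answer is tested by a longer run of repeated queries, and is used only if its estimated residual is small. Section~\ref{sec:scheme} describes this scheme, and Section~\ref{sec:adaptive} removes its parameters.

\subsection{General Recursive Scheme}\label{sec:scheme}

We use three estimators of $\nabla f(\x)$, and call $h$ the \emph{length} of the estimate.
\begin{itemize}
\item $\Mean(\x,h)$ queries $\x$ for $2h$ rounds and averages the last $h$ responses.
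\item $\Med_B(\x,h)$, for $B\le h$, makes the same queries. It forms $B$ disjoint groups of size $\lfloor h/B\rfloor$ from the last $h$ responses and averages each group. Among the balls that are centered at a group mean and contain more than $B/2$ group means, it returns the center of a smallest one.
\item $\Deb_B(\x,h)$ is a debiased median. For $i=0,1,\dots$ it computes $\mathbf m_i=\Med_B(\x,2^ih)$, and then stops if $i=\lceil\log_2(128R)\rceil$ or if a fresh fair coin shows heads. With $I$ the last index, it returns $\mathbf m_0+\sum_{i=1}^I2^i(\mathbf m_i-\mathbf m_{i-1})$.
\end{itemize}
The scheme has an integer block length $B\ge1$, and level $j$ has time scale $h_j=BR^j$. There are two variants, indexed by the moment $p$ of the delays that they rely on:
\[
\begin{array}{llll}
p=2: & \Est=\Mean, & \Upd=\Mean, & \bar\sigma=\sigma/\sqrt B;\\
p=1: & \Est=\Med_B, & \Upd=\Deb_B, & \bar\sigma=9\sigma.
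\end{array}
\]
The quantity $\bar\sigma$ appears only in the analysis.

Algorithms~\ref{alg:solve} and~\ref{alg:shrink} call each other. Both receive a nonempty compact convex set $S\subseteq\K$ of diameter at most $r$ and a regularizer $Q$, and both work on $f+Q$ over $S$. The procedure $\Shrink$ seeks a point within $r/4$ of the minimizer. The procedure $\Solve$ seeks a point with residual $O(\ell\gamma)$.

\begin{algorithm}[t]
\caption{$\Solve_j(S,Q,r,\gamma)$}\label{alg:solve}
\begin{algorithmic}
\State pick $\bu_0\in S$; set $Q_0=Q$, $\lambda_0=\lambda(Q)$, and $r_i=2^{-i}r$ for $i\ge0$
\For{$i=1$ \textbf{to} $\ell$}
\State $\lambda_i\gets\max\{\lambda_{i-1},\gamma/r_i\}$, \quad $Q_i\gets Q_{i-1}+\frac{\lambda_i-\lambda_{i-1}}2\|\cdot-\bu_{i-1}\|^2$
\State $\bu_i\gets\Shrink_j\big(S\cap\mathbb B(\bu_{i-1},r_{i-1}),\,Q_i,\,4r_i\big)$
\EndFor
\State $\g\gets\Est(\bu_\ell,h_j)$, \quad $\y\gets P_{S,Q_\ell}(\g)$, \quad $\bn\gets-\g-\nabla Q_\ell(\y)$
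\State \textbf{return} $(\y,\bn)$ \Comment{$\bn\in\N_S(\y)$ always holds}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Shrink_j(S,Q,r)$}\label{alg:shrink}
\begin{algorithmic}
\State pick $\y_0=\z_0\in S$; query $\y_0$ for $h_j$ rounds and ignore the responses
\State \textbf{if} $j=0$ \textbf{then return} $P_{S,Q}(\Est(\y_0,h_0))$
\State $\gamma\gets\lambda(Q)r$, \quad $\lambda'\gets R^2\lambda(Q)$, \quad $k\gets1$
\For{$m=1$ \textbf{to} $128R$}
\State $\bc\gets\frac{(k-1)\y_{k-1}+2\z_{k-1}}{k+1}$, \quad $Q'\gets Q+\frac{\lambda'}2\|\cdot-\bc\|^2$
\State $(\y,\bn)\gets\Solve_{j-1}(S,Q',r,\omega\gamma)$
\State $\g'\gets\Est(\y,h_{j-1})$, and afterwards $\g''\gets\Upd(\y,h_{j-1})$
\If{$k\le32R$ and $\|\g'+\nabla Q'(\y)+\bn\|\le7\ell\omega\gamma$} \Comment{accept attempt $m$}
\State $\y_k\gets\y$, \quad $\z_k\gets\Pi_S\big(\z_{k-1}-\frac k{4\lambda'}(\g''+\nabla Q(\y)+\bn)\big)$, \quad $k\gets k+1$
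\EndIf
\EndFor
\State \textbf{return} $\y_{k-1}$
\end{algorithmic}
\end{algorithm}

A \emph{run} with parameters $(J,B,\gamma)$ is the call $\Solve_J(\K,\frac\gamma{2D}\|\cdot-\x_0\|^2,D,\gamma)$, abandoned if it has not finished after $4\Gamma^{J+1}h_J$ rounds. It may start at any time at which that many rounds remain, after arbitrary earlier queries in $\K$.

\begin{theorem}\label{thm:run}
Let $p\in\{1,2\}$, $\gamma>0$ and $R^J\le T$. Suppose that
\begin{equation}\label{eq:conditions}
\gamma\ge\frac{8LD}{R^{2J}},\qquad
\gamma\ge\frac{\Gamma^2\bar\sigma}{\omega^J},\qquad
T\rho_p^p\le\frac{h_JB^p}{R^3}.
\end{equation}
Then, conditionally on the history at its start, the run returns a point $\y$ with $\res(\y)\le7\ell\gamma$ with probability at least $1/2$.
\end{theorem}

\begin{proof}[Proof Sketch]
Give each level-$j$ call the budget $h_jB^p/R^3$ for $\sum_t\tau_t^p$. If a call to $\Shrink$ respects its budget, then at most $R$ of its $128R$ subproblems exceed theirs. Enough attempts are therefore accepted, wherever the bursts fall.

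It remains to control the bias of the estimates. For $p=2$, a response with delay near $h_i$ comes from within the enclosing call of level $i+1$, whose domain is small. Its bias turns out to be at most $R^2\tau_t^2/B^2$ times the accuracy required, which is where the second moment enters. For $p=1$, the median tolerates the stale responses, and debiasing keeps its errors from accumulating in $\z_k$. Appendix~\ref{app:run} has the details.
\end{proof}

\subsection{Fully Adaptive Acceleration}\label{sec:adaptive}

A residual can be estimated by querying a single point. We can thus try polylogarithmically many parameter values and keep the best result, as Algorithm~\ref{alg:main} does. Put
\[
\Phi=\Gamma^{\lfloor\log_RT\rfloor+4},\qquad h=\lfloor T/(16\ell^3)\rfloor .
\]
For $p=2$, a \emph{long estimate} at $\x$ is $\Mean(\x,h)$. For $p=1$ it is $\Med_{B'}(\x,h)$ with $B'=\lceil4T(1+\mu)/h\rceil$, or $\Mean(\x,h)$ if $B'>h$.

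\begin{algorithm}[t]
\caption{Adaptive Blind Acceleration}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $T$, $\K$, variant $p$ (and $\mu$ if $p=1$)
\State $\hat\g_0\gets$ long estimate at $\x_0$; \quad pick $\y_0\in\argmin_{\x\in\K}\hat\g_0^\top\x$
\State $\hat\g_1\gets$ long estimate at $\y_0$; \quad $V\gets\|\hat\g_1-\hat\g_0\|$; \quad $\mathcal C\gets\{\y_0\}$
\For{each $J\ge0$ with $R^J\le T/\Phi$ and each positive $\gamma\in\{2^{-i}V:0\le i<\ell\}$}
\State make $\ell$ runs with parameters $(J,\lfloor T/(\Phi R^J)\rfloor,\gamma)$; add the returned points to $\mathcal C$
\EndFor
\State take a long estimate $\hat\g_\y$ at each $\y\in\mathcal C$
\State \textbf{return} $\hat\x\in\argmin_{\y\in\mathcal C}\dist(-\hat\g_\y,\N_\K(\y))$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} with $p=2$ uses at most $T/3$ rounds, needs no information about $L$, $\sigma$ or the delays, and satisfies
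\[
\frac{\E[f(\hat\x)-f^*]}{D}\le\sqrt{\E[\res(\hat\x)^2]}
\le\Lambda_T\left(\frac{LD(1+\rho)^2}{T^2}+\frac{\sigma}{\sqrt T}\right).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Either $\y_0$ is already accurate enough, or $V$ fixes the scale of the problem up to a power of $T$. In the second case some pair $(J,\gamma)$ satisfies \eqref{eq:conditions} with $\gamma$ of the claimed order. Only an $\tilde O(\rho^2/T^2)$ fraction of the responses in a long estimate are stale, so the final selection is accurate. See Appendix~\ref{app:main}.
\end{proof}

For example, with exact gradients, $L=D=1$ and delays of order $\sqrt T$, the bound \eqref{eq:old} is $T^{-1/2}$, while Theorem~\ref{thm:main} gives $T^{-1+o(1)}$. When the noise dominates, the factor $\Lambda_T$ makes Theorem~\ref{thm:main} slightly weaker than \eqref{eq:old}. The next lemma, proved in Appendix~\ref{app:select}, lets us keep both bounds.

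\begin{lemma}\label{lem:select}
Given $\bu,\bv\in\K$, a blind procedure that uses at most $T/3$ rounds and no problem parameters returns $\hat\x\in\{\bu,\bv\}$ with
\[
\E[f(\hat\x)-f^*]\le2\big(\min\{f(\bu),f(\bv)\}-f^*\big)
+O\left(\frac{LD^2(1+\rho^2)}{T^2}+\frac{\sigma D}{\sqrt T}\right).
\]
\end{lemma}

Run the method of \citet{aviv} for the first third of the rounds, then Algorithm~\ref{alg:main}, and apply the lemma to the two outputs. Since $\rho^2\le\mu T$, the excess loss is at most a constant times the \emph{minimum} of \eqref{eq:old} and \eqref{eq:new}.

\begin{remark}
For fixed $\delta\in(0,1)$, the choice $R=\lceil T^{\delta/8}\rceil$ in \eqref{eq:gammastar} gives the excess loss $\tilde O(LD^2(1+\rho)^2/T^{2-\delta}+\sigma D/\sqrt T)$, where $\tilde O$ hides $(\log T)^{O(1/\delta)}$. Since earlier queries may be arbitrary, restarting on dyadic epochs removes the need to know $T$.
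\end{remark}

\subsection{Known Average Delay}

A few very long delays can make $\rho$ as large as $\sqrt{\mu T}$. If the noise is small, the variant $p=1$ suppresses their effect. It needs a bound on the average delay. In the usual parameter-server protocol, the number of machines is such a bound \citep[Appendix~B]{attia}.

\begin{theorem}\label{thm:avg}
Algorithm~\ref{alg:main} with $p=1$ uses at most $T/3$ rounds, needs $\mu$ but neither $L$ nor $\sigma$, and satisfies
\[
\frac{\E[f(\hat\x)-f^*]}{D}\le\sqrt{\E[\res(\hat\x)^2]}
\le\Lambda_T\left(\frac{LD(1+\mu)^2}{T^2}+\sigma\sqrt{\frac{1+\mu}{T}}\right).
\]
\end{theorem}

We prove this together with Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

\section{Blind Acceleration for Strongly Convex Objectives}\label{sec:sc}

Because Algorithm~\ref{alg:main} controls the residual, it benefits from strong convexity without any change.

\begin{theorem}\label{thm:sc}
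If $f$ is $H$-strongly convex, then Algorithm~\ref{alg:main} with $p=2$ satisfies
\[
\E[f(\hat\x)-f^*]\le\Lambda_T\left(\frac{L^2D^2(1+\rho)^4}{HT^4}+\frac{\sigma^2}{HT}\right).
\]
\end{theorem}

\begin{proof}
For $\bn\in\N_\K(\hat\x)$ we have $f(\hat\x)-f^*\le(\nabla f(\hat\x)+\bn)^\top(\hat\x-\x^*)-\frac H2\|\hat\x-\x^*\|^2$. Hence $f(\hat\x)-f^*\le\res(\hat\x)^2/(2H)$, and Theorem~\ref{thm:main} applies.
\end{proof}

Under the additional assumption $\|\nabla f\|\le G$, the delay term of \citet{aviv} is $L^2(G^2+\sigma^2)\rho^2/(H^3T^2)$. That assumption implies $D\le2G/H$, so our first term is at most $4\Lambda_TL^2G^2(1+\rho)^4/(H^3T^4)$.

\section{Lower Bounds}\label{sec:lower}

Two lower bounds are known for randomized algorithms. The term $\sigma D/\sqrt T$ is necessary even without delays \citep{ny}. Also, $T$ exact gradient queries made in $k$ adaptive batches leave a worst-case error $\Omega(LD^2/k^2)$ on a ball of sufficiently high dimension \citep{woodworth,dg}. Any algorithm facing the delays $\tau_t=\min\{\tau,t-1\}$, with $\tau\le T$, can be simulated with $1+\lceil T/(1+\tau)\rceil$ batches. Its worst-case error is therefore
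\begin{equation}\label{eq:known}
\Omega\left(\frac{LD^2(1+\tau)^2}{T^2}+\frac{\sigma D}{\sqrt T}\right).
\end{equation}
Taking $\tau=\lfloor\rho\rfloor$ shows that \eqref{eq:new} is optimal up to $T^{o(1)}$ as a function of $\rho$. The following bounds are specific to blind algorithms.

\begin{theorem}\label{thm:lower}
The following hold for blind, possibly randomized, algorithms.
\begin{enumerate}
\item[(i)] Fix $L,D,\sigma$ and $\mu\in[0,T]$. The minimax excess loss, over all dimensions, is at least an absolute constant times \eqref{eq:minimax} and at most $\Lambda_T$ times \eqref{eq:minimax}.
\item[(ii)] Let $0<p<2$. If an algorithm guarantees $C_T(LD^2(1+\rho_p)^2/T^2+\sigma D/\sqrt T)$, then $C_T=\Omega(T^{(2-p)/(4-p)})$, even if it is given $L$, $\sigma$ and $\rho_p$.
\item[(iii)] If an algorithm that is given neither $\sigma$ nor any information on the delays guarantees $C_T$ times \eqref{eq:minimax}, then $C_T=\Omega(T^{1/3})$.
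\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Suppose that a random fraction $q$ of the responses are copies of the first gradient. The resulting stream is also produced by a noisy, undelayed oracle for a tilted objective. We choose the objective so that this tilt moves its minimizer across a nearly flat region. See Appendix~\ref{app:lower}.
\end{proof}

Part (ii) with $p=1$ shows that every blind method misses \eqref{eq:stamped} by a factor $\Omega(T^{1/3})$ on some instance.

\section{Discussion}

Acceleration under arbitrary delays needs neither time stamps nor tuning. In terms of the average delay, time stamps matter precisely when the last term of \eqref{eq:minimax} dominates, up to subpolynomial factors.

These results concern oracle complexity. The constants are large, and the algorithm projects onto intersections of $\K$ with balls, so we make no claim about practical performance. We do not know whether $\Lambda_T$ can be replaced by a constant in the excess loss. We also do not claim that Theorem~\ref{thm:sc} is optimal.

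\appendix

\section{The Gradient Estimators}

The \emph{error} of an estimate at $\x$ is its value minus $\nabla f(\x)$. In the next lemma, expectations are conditional on the history at the start of the estimate, sums range over the responses that it uses, and $\chi$ is determined by the time it ends.

\begin{lemma}\label{lem:est}
Let $s=9\sigma\sqrt{B/h}$.
\begin{enumerate}
\item[(a)] The error of $\Mean(\x,h)$ is $\bb+\chi$, where $\E\chi=0$, $\E\|\chi\|^2\le\sigma^2/h$, and
\[
\|\bb\|\le\frac Lh\sum_{t:\,\tau_t>h}\|\x-\x_{t-\tau_t}\|\le\frac{LD}{h^3}\sum_t\tau_t^2 .
\]
\item[(b)] There is a vector $\chi$ with $\E\|\chi\|^2\le s^2$ that equals the error of $\Med_B(\x,h)$ whenever $\sum_t\tau_t\le hB/4$.
\item[(c)] There is a vector $\chi$ with $\E\|\chi\|^2\le2\ell s^2$ and $\|\E\chi\|\le s/\sqrt{128R}$ that equals the error of $\Deb_B(\x,h)$ whenever $\sum_t\tau_t\le hB/4$. This estimator uses at most $2\ell h$ rounds in expectation.
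\end{enumerate}
\end{lemma}

\begin{proof}
(a) A response among the last $h$ with $\tau_t\le h$ was computed at $\x$. Let $\chi$ be the average of the $\xi_t$, which are martingale differences, and bound the remaining terms by smoothness.

(b) Let $\chi$ be the error times the indicator of $\sum_t\tau_t\le hB/4$. Let $\bar\xi_i$ be the average noise in group $i$ and $X^2=\frac1B\sum_i\|\bar\xi_i\|^2$, so that $\E X^2\le2\sigma^2B/h$. On the indicated event, fewer than $B/4$ groups contain a delay above $h$. Fewer than $B/4$ groups have $\|\bar\xi_i\|>2X$. So more than $B/2$ group means lie within $2X$ of $\nabla f(\x)$. The selected ball therefore has radius at most $4X$ and contains one of them. Thus $\|\chi\|\le6X$.

(c) Put $n=\lceil\log_2(128R)\rceil\le\ell-1$. If $\be_i$ is the error of $\mathbf m_i$, then the error of $\Deb_B$ is $\sum_{i=0}^I\epsilon_i2^i\be_i$, where $\epsilon_I=1$ and $\epsilon_i=-1$ for $i<I$. Let $\chi_i$ be the vector that (b) provides for stage $i$, and define
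\[
\chi=\sum_{i=0}^{n-1}\epsilon_i2^i\chi_i\mathbf 1\{I\ge i\}+2^n\chi_n\mathbf 1\{I=n\}.
\]
Stage $i$ is reached with probability $2^{-i}$, and then $\E\|\chi_i\|^2\le2^{-i}s^2$. Each term thus has second moment at most $s^2$. For $i<n$, the sign $\epsilon_i$ is fair and is drawn after $\chi_i$ is determined, so the first sum is a martingale. This gives $\E\|\chi\|^2\le2(n+1)s^2$ and $\|\E\chi\|\le2^{-n/2}s$. The expected number of rounds is $2(n+1)h$.
\end{proof}

\section{Proof of Theorem~\ref{thm:run}}\label{app:run}

For the analysis only, continue an abandoned run to its end with exact, undelayed gradients. This preserves the noise assumption and does not increase any sum of delays.

The \emph{tolerance} of a call is its argument $\gamma$ for $\Solve$, and $\gamma=\lambda(Q)r$ for $\Shrink$. From $\Solve_j$ to $\Shrink_j$, neither the curvature nor the tolerance decreases, because $4\lambda_ir_i\ge4\gamma$. From $\Shrink_j$ to $\Solve_{j-1}$, they are multiplied by $1+R^2$ and by $\omega\ge1$ respectively. By \eqref{eq:conditions}, every level-$j$ call therefore satisfies
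\begin{equation}\label{eq:inv}
R^{2j}\lambda(Q)\ge8L,\qquad \omega^j\gamma\ge\Gamma^2\bar\sigma .
\end{equation}
Moreover, all queries made during a call lie in its set $S$. These facts hold whether or not any call succeeds.

A level-$j$ call is \emph{calm} if $\sum_t\tau_t^p\le h_jB^p/R^3$, where the sum is over all of its rounds. A call to $\Shrink$ \emph{succeeds} if its output is within $r/4$ of $\argmin_S(f+Q)$. A call to $\Solve$ succeeds if $\|\nabla f(\y)+\nabla Q(\y)+\bn\|\le6\ell\gamma$. A call \emph{errs} if it is calm and does not succeed. All probabilities concerning a call are conditional on the history at its start.

\subsection{The Estimates of a Calm Call}

\begin{lemma}\label{lem:calm}
Consider a call with tolerance $\gamma$.
\begin{enumerate}
\item[(a)] For $\Solve_j$ or $\Shrink_0$, let $\zeta$ be the error of the call's own estimate. The probability that the call is calm and $\|\zeta\|>\gamma/8$ is at most $1/(8\ell)$.
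\item[(b)] For $\Shrink_j$ with $j\ge1$, let $\zeta'_m,\zeta''_m$ be the errors of $\g',\g''$ in attempt $m$. Let $\w_m$ be vectors of norm at most one, each determined before the estimate $\g''$ of attempt $m$ starts. Put $a=R\gamma/\Gamma=\sqrt R\,\omega\gamma$. Except with probability $1/(16\ell)$, either the call is not calm or
\begin{equation}\label{eq:agg}
\sum_m\big(\|\zeta'_m\|^2+\|\zeta''_m\|^2\big)\le a^2
\quad\text{and}\quad
\Big|\sum_m\w_m^\top\zeta''_m\Big|\le a .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j$ be the level of the call. Its own estimates have length $h_k$, with $k=j$ in (a) and $k=j-1$ in (b). We first show that, when the call is calm, their errors have the form $\bb+\chi$, with $\chi$ as in Lemma~\ref{lem:est} and
\begin{equation}\label{eq:bias}
\sum\|\bb\|\le\frac{\gamma h_j}{Rh_k}.
\end{equation}

\paragraph{Bounding the bias.}
For $p=1$, calmness gives $\sum_t\tau_t\le h_kB/4$, so we can take $\bb=0$.

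For $p=2$, consider an averaged round $t$ with $\tau_t>h_k$. Let $i\in\{k,\dots,J\}$ be the largest index with $h_i\le\tau_t$. Suppose first that $i<J$. The estimate lies within a call to $\Shrink_{i+1}$, which is the present call or one of its ancestors. That call began with $h_{i+1}>\tau_t$ idle rounds, so it also contains round $t-\tau_t$. Let $\tilde r$ and $\tilde\lambda$ be its diameter bound and curvature. Its tolerance $\tilde\lambda\tilde r$ is at most $\gamma$, so \eqref{eq:inv} gives
\[
L\|\x_t-\x_{t-\tau_t}\|\le L\tilde r\le R^{2i+2}\tilde\lambda\tilde r\le R^{2i+2}\gamma\le\frac{R^2\gamma\,\tau_t^2}{B^2}.
\]
If $i=J$, the same final bound follows from $LD\le R^{2J}\gamma$. Lemma~\ref{lem:est}(a) now yields $\sum\|\bb\|\le\frac{R^2\gamma}{B^2h_k}\sum_t\tau_t^2$, and calmness gives \eqref{eq:bias}.

\paragraph{Bounding the noise.}
Put $s=\bar\sigma R^{-k/2}$. This equals $\sigma/\sqrt{h_k}$ for $p=2$ and $9\sigma\sqrt{B/h_k}$ for $p=1$. By \eqref{eq:inv} and $\omega\le\sqrt R$, we have $s\le\omega^{j-k}\gamma/\Gamma^2$.

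In case (a), $\|\bb\|\le\gamma/R\le\gamma/16$ on the calm event, and $\Pr(\|\chi\|>\gamma/16)\le256/\Gamma^4\le1/(8\ell)$.

In case (b), let $M=128R$ and
\[
Y=\sum_m\big(\|\chi'_m\|^2+\|\chi''_m\|^2\big)+\Big(\sum_m\w_m^\top\chi''_m\Big)^2 .
\]
In both variants, each $\chi$ has conditional second moment at most $2\ell s^2$, and each $\chi''_m$ has conditional mean of norm at most $s/\sqrt M$. Splitting the last sum into a martingale and its conditional means gives
\[
\E Y\le4\ell Ms^2+4\ell Ms^2+2Ms^2\le10\ell Ms^2\le\frac{1280\ell a^2}{\Gamma^4}.
\]
Hence $\Pr(Y>a^2/4)\le1/(16\ell)$. On the calm event, \eqref{eq:bias} gives $\sum\|\bb\|\le\gamma\le a/2$. The triangle inequality then yields \eqref{eq:agg}.
\end{proof}

\subsection{The Recursion}

\begin{lemma}\label{lem:rec}
Each call to $\Shrink$ errs with probability at most $1/(8\ell)$. Each call to $\Solve$ errs with probability at most $1/4$.
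\end{lemma}

\begin{proof}
We use induction in the order $\Shrink_0,\Solve_0,\Shrink_1,\dots$

\paragraph{The call $\Shrink_0$.}
Here $\lambda=\lambda(Q)\ge8L$. If $\|\zeta\|\le\lambda r/8$, then \eqref{eq:prox} puts the output within $r/8+r/8$ of the minimizer. Lemma~\ref{lem:calm}(a) completes this case.

\paragraph{The call $\Solve_j$.}
Except with probability $\ell/(8\ell)+1/(8\ell)\le1/4$, none of its calls to $\Shrink_j$ errs and the event in Lemma~\ref{lem:calm}(a) does not occur. Assume this, and assume that the call is calm. Then its calls to $\Shrink_j$ are calm, so they succeed. Also $\|\g-\nabla f(\bu_\ell)\|\le\gamma$.

Let $\x_i^*=\argmin_S(f+Q_i)$. We claim that $\|\bu_i-\x_i^*\|\le r_i$, which is clear for $i=0$. Adding a nonnegative multiple of $\|\cdot-\bu_{i-1}\|^2$ cannot move the minimizer farther from $\bu_{i-1}$. Hence
\[
\|\x_i^*-\bu_{i-1}\|\le\|\x_{i-1}^*-\bu_{i-1}\|\le r_{i-1}.
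\]
So $\x_i^*$ is also the minimizer over $S\cap\mathbb B(\bu_{i-1},r_{i-1})$, a set of diameter at most $4r_i$. Success of $\Shrink_j$ proves the claim.

Every call to $\Solve$ has $\gamma/r\ge\lambda_0/(2R^2)$, and $2^\ell\ge T^5\ge2R^{2J+2}$. Thus $\gamma/r_\ell\ge R^{2J}\lambda_0$, and consequently $\lambda_\ell=\gamma/r_\ell\ge L$. By \eqref{eq:prox}, $\|\y-\x_\ell^*\|\le2r_\ell$, so $\|\y-\bu_\ell\|\le3r_\ell$. Since $\|\bu_k-\bu_{k-1}\|\le r_{k-1}$, we get
\[
\|\y-\bu_{i-1}\|\le3r_\ell+\sum_{k=i}^\ell r_{k-1}\le5r_i .
\]
Finally, $(\lambda_i-\lambda_{i-1})r_i\le\gamma$, and
\[
\nabla f(\y)+\nabla Q(\y)+\bn=\nabla f(\y)-\g-\sum_{i=1}^\ell(\lambda_i-\lambda_{i-1})(\y-\bu_{i-1}).
\]
The norm of this vector is at most $3Lr_\ell+\gamma+5\ell\gamma\le6\ell\gamma$.

\paragraph{The call $\Shrink_j$, $j\ge1$: counting accepted attempts.}
Write $F=f+Q$, $\lambda=\lambda(Q)$, $\x^*=\argmin_SF$ and $N=32R$. Set $\w_m=k(\x^*-\z_{k-1})/(Nr)$ if attempt $m$ is accepted as step $k$, and $\w_m=0$ otherwise. Acceptance does not depend on that attempt's $\g''$, so Lemma~\ref{lem:calm}(b) applies to these vectors.

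Each of the $128R$ calls to $\Solve_{j-1}$ errs with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, more than $64R$ of them err with probability at most $e^{-16R}\le1/(16\ell)$. It therefore suffices to prove success when the call is calm, \eqref{eq:agg} holds, and at most $64R$ of these calls err.

By calmness, at most $R$ of the calls to $\Solve_{j-1}$ are not calm. By \eqref{eq:agg}, at most $R$ attempts have $\|\zeta'_m\|>\omega\gamma$. This leaves at least $62R$ attempts in which $\|\g'+\nabla Q'(\y)+\bn\|\le6\ell\omega\gamma+\omega\gamma$. Hence exactly $N$ attempts are accepted.

\paragraph{Progress of the accepted attempts.}
Index the accepted attempts by $k$. Put $A_k=k(k+1)/2$, $\bv_k=\nabla F(\y_k)+\bn_k$ and $\be_k=\bv_k+\lambda'(\y_k-\bc_k)$. Whether or not the subproblem was solved, we have $\bn_k\in\N_S(\y_k)$, and the test ensures
\[
\|\be_k\|\le7\ell\omega\gamma+\|\zeta'_k\| .
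\]
In particular, $F(\y_k)-F(\bu)\le\bv_k^\top(\y_k-\bu)$ for all $\bu\in S$. We use this at $\y_{k-1}$ and at $\x^*$, together with $A_k\bc_k=A_{k-1}\y_{k-1}+k\z_{k-1}$:
\begin{align*}
A_kF(\y_k)-A_{k-1}F(\y_{k-1})-kF(\x^*)
&\le A_k\bv_k^\top(\y_k-\bc_k)+k\bv_k^\top(\z_{k-1}-\x^*)\\
&\le\frac{A_k}{2\lambda'}\big(\|\be_k\|^2-\|\bv_k\|^2\big)+k\bv_k^\top(\z_{k-1}-\x^*).
\end{align*}
Since the projection is nonexpansive and $k^2\le2A_k$,
\[
k(\bv_k+\zeta''_k)^\top(\z_{k-1}-\x^*)
\le2\lambda'\big(\|\z_{k-1}-\x^*\|^2-\|\z_k-\x^*\|^2\big)
+\frac{A_k}{2\lambda'}\big(\|\bv_k\|^2+\|\zeta''_k\|^2\big).
\]
We combine the two inequalities, sum over $k$, and divide by $A_N$. The terms $\|\bv_k\|^2$ cancel, and \eqref{eq:agg} gives
\begin{align*}
F(\y_N)-F(\x^*)
&\le\frac{2\lambda'r^2}{A_N}+\frac1{2\lambda'}\sum_k\big(\|\be_k\|^2+\|\zeta''_k\|^2\big)+\frac{Nr}{A_N}\sum_m\w_m^\top\zeta''_m\\
&\le\frac{4\lambda'r^2}{N^2}+\frac{49N\ell^2\omega^2\gamma^2+a^2}{\lambda'}+\frac{2ra}{N}\\
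&=\lambda r^2\left(\frac1{256}+\frac{1568\ell^2+1}{\Gamma^2}+\frac1{16\Gamma}\right)\le\frac{\lambda r^2}{32}.
\end{align*}
As $F$ is $\lambda$-strongly convex, $\|\y_N-\x^*\|\le r/4$.
\end{proof}

\subsection{Final Bound}

We show by induction that $\Solve_j$ takes at most $\Gamma^{j+1}h_j$ rounds in expectation. For $j=0$ it takes $(3\ell+2)h_0$ rounds. For $j\ge1$, the expected duration of $\Shrink_j$ is at most
\[
h_j+128R(\Gamma^j+2+2\ell)h_{j-1}\le257\Gamma^jh_j ,
\]
and $257\ell\Gamma^j+2\le\Gamma^{j+1}$. By Markov's inequality, the run is abandoned with probability at most $1/4$.

The root call is calm by \eqref{eq:conditions}, so it succeeds with probability at least $3/4$. Its regularizer has gradient norm at most $\gamma$ on $\K$. With probability at least $1/2$, the run therefore finishes with $\res(\y)\le6\ell\gamma+\gamma\le7\ell\gamma$. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:avg}}\label{app:main}

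Every run has $T/(2\Phi)\le h_J\le T/\Phi$, and so takes at most $4T/\Gamma^3$ rounds. There are at most $\ell^3$ runs and at most $\ell^3+3$ long estimates. Together they take at most $4\ell^3T/\Gamma^3+T/4\le T/3$ rounds.

Let $\sigma_2=\sigma$ and $\sigma_1=R^2\sigma\sqrt{1+\mu}$. We will prove that $\E[\res(\hat\x)^2]=O(\ell^3\gamma_*^2)$, where
\begin{equation}\label{eq:gammastar}
\gamma_*=128R^8\Phi^4\,\frac{LD(1+\rho_p)^2}{T^2}+\Phi^2\,\frac{\sigma_p}{\sqrt T}.
\end{equation}
Both $\log R$ and $\log\Phi$ are $O(\sqrt{\log T\log\log T})$, so this and \eqref{eq:gap} imply both theorems.

\paragraph{Long estimates.}
Each long estimate has conditional root mean square error at most $\gamma_*$. We check this using $h\ge T/\Phi$ and Lemma~\ref{lem:est}.
\begin{itemize}
\item For $p=2$, it is at most $\Phi^3LD\rho^2/T^2+\sigma\sqrt{\Phi/T}$.
\item For $p=1$, we have $\sum_t\tau_t\le hB'/4$ and $B'\le5\Phi(1+\mu)$. If $B'\le h$, it is at most $9\sigma\sqrt{B'/h}\le21\Phi\sigma\sqrt{(1+\mu)/T}$.
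\item For $p=1$ and $B'>h$, it is at most $LD+\sigma\sqrt{\Phi/T}$. Here $T<5\Phi^2(1+\mu)$, so the first term of $\gamma_*$ is at least $LD$.
\end{itemize}
Let $Z$ be the largest error norm among the long estimates. Then $\E Z^2\le2\ell^3\gamma_*^2$.

Let $W=\min_{\y\in\mathcal C}\res(\y)$. The distance to a set is $1$-Lipschitz, and $-\hat\g_0\in\N_\K(\y_0)$. Therefore
\begin{equation}\label{eq:fallback}
\res(\hat\x)\le W+2Z,\qquad W\le\|\nabla f(\y_0)-\hat\g_0\|\le V+Z,\qquad V\le LD+2Z .
\end{equation}

\paragraph{A suitable depth.}
Put $B_*=2\Phi R^3(1+\rho_p)$. If $T/\Phi<2B_*$, then $\gamma_*\ge LD$, and \eqref{eq:fallback} finishes the proof. Otherwise, let $J\ge0$ be the largest integer with $T/(\Phi R^J)\ge2B_*$. The corresponding block length satisfies
\[
B_*\le B\le2RB_*,\qquad R^J\ge\frac{T}{2\Phi RB_*}.
\]
All of \eqref{eq:conditions} then holds for every positive $\gamma\ge\gamma_*$. Indeed, $8LD/R^{2J}$ is at most the first term of $\gamma_*$. Next,
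\[
\frac{\Gamma^2\bar\sigma}{\omega^J}=\Gamma^{J+2}\bar\sigma\sqrt{\frac{B}{h_J}}
\le\frac{\Phi}{\Gamma^2}\,\bar\sigma\sqrt{\frac{2\Phi B}{T}}\le\frac{\Phi^2\sigma_p}{\sqrt T},
\]
where for $p=1$ we used $B\le4\Phi R^4(1+\mu)$. Lastly, $h_JB^p/R^3\ge TB_*^p/(2\Phi R^3)\ge T\rho_p^p$.

\paragraph{Final bound.}
Condition on the history after the first two long estimates. If $V\le\gamma_*$, then $W\le\gamma_*+Z$. Otherwise the smallest grid value $\gamma\ge\gamma_*$ is at most $2\gamma_*+2^{1-\ell}V$. Apply Theorem~\ref{thm:run} successively to the $\ell$ runs with this pair $(J,\gamma)$. Except with probability $2^{-\ell}$, we obtain $W\le14\ell(\gamma_*+2^{-\ell}V)$. On the exceptional event we use $W\le V+Z$. Altogether,
\[
\E W^2=O\big(\ell^2\gamma_*^2+\ell^22^{-\ell}\,\E V^2+\E Z^2\big)=O(\ell^3\gamma_*^2),
\]
by \eqref{eq:fallback} and $2^{-\ell}L^2D^2\le L^2D^2/T^5\le\gamma_*^2$. The first inequality in \eqref{eq:fallback} completes the proof. \qed

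\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

Let $\phi(\theta)=f(\bu+\theta(\bv-\bu))$, and let $\phi^*$ be its minimum on $[0,1]$. Define
\[
U_\bv=\sum_{i\ge1}2^{-i}\,[\phi'(1-2^{-i})]_+ .
\]
The function $[\phi']_+$ is nondecreasing, and its integral over $[0,1]$ is $f(\bv)-\phi^*$. Comparing the sum with the integral gives
\[
f(\bv)-\phi^*\le U_\bv\le2(f(\bv)-\phi^*).
\]
For $i\le n=\lceil\log_2T\rceil$, estimate $\phi'(1-2^{-i})$ by taking the inner product of $\bv-\bu$ with a $\Mean$ estimate of length $k_i=\lfloor T/(24i^2)\rfloor$. For $i>n$, reuse the $n$th estimate. Substituting these values defines $\hat U_\bv$. By Lemma~\ref{lem:est}(a) and smoothness,
\[
\E|\hat U_\bv-U_\bv|\le D\sum_{i\le n}2^{1-i}\left(\frac{LDT\rho^2}{k_i^3}+\frac\sigma{\sqrt{k_i}}\right)+\frac{LD^2}{4^n}
=O\left(\frac{LD^2(1+\rho^2)}{T^2}+\frac{\sigma D}{\sqrt T}\right).
\]
Define $U_\bu$ and $\hat U_\bu$ symmetrically. The total number of rounds is $4\sum_ik_i\le T/3$. Return the point with the smaller estimate. Then
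\[
f(\hat\x)-\phi^*\le2\big(\min\{f(\bu),f(\bv)\}-\phi^*\big)+|\hat U_\bu-U_\bu|+|\hat U_\bv-U_\bv| .
\]
Since $\phi^*\ge f^*$, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use a two-point argument of the kind familiar from robust mean estimation.

\begin{lemma}\label{lem:two}
Let $q\in(0,1/4]$, $\kappa>0$ and $\K=[-D/2,D/2]$. Every blind algorithm has expected excess loss at least $\kappa qD/100$ on some convex $(4\kappa/D)$-smooth instance of one of the following types:
\begin{enumerate}
\item[(A)] there is no noise, and the delay sequence is fixed and has at most $4qT$ nonzero entries;
\item[(B)] there are no delays, and the noise variance is at most $\kappa^2q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The law of the first query $x_1$ does not depend on the instance. By reflecting the construction if necessary, assume $\Pr(x_1\ge0)\ge1/2$. Let $\psi(x)=\min\{1,\max\{0,1+4x/D\}\}$, and define
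\[
f_A'=\kappa\,(\psi-q/2),\qquad f_B'=\kappa\,\big((1-q)\psi+q/2\big).
\]
Both functions are convex and $(4\kappa/D)$-smooth. We have $f_A'=-\kappa q/2$ on $[-D/2,-D/4]$, and $f_B'\ge\kappa q/2$ everywhere. Treating $x\le-3D/8$ and $x>-3D/8$ separately gives
\begin{equation}\label{eq:sep}
(f_A(x)-f_A^*)+(f_B(x)-f_B^*)\ge\kappa qD/16\qquad\text{for all }x\in\K .
\end{equation}

Let $\beta_1,\dots,\beta_T$ be independent Bernoulli($q$) variables, independent of the algorithm's coins. Instance A has objective $f_A$, no noise, and delays $\tau_t=\beta_t(t-1)$, except that all delays are zero if $\sum_t\beta_t>4qT$. Instance B has objective $f_B$, no delays, and responses
\[
g_t=(1-\beta_t)f_A'(x_t)+\beta_t\,\kappa(1-q/2).
\]
These responses have conditional mean $f_B'(x_t)$ and variance at most $\kappa^2q$.

If $x_1\ge0$, then $f_A'(x_1)=\kappa(1-q/2)$. So on the event that $x_1\ge0$ and $\sum_t\beta_t\le4qT$, the two instances produce the same responses and the same output. By independence and Markov's inequality, this event has probability at least $3/8$. By \eqref{eq:sep}, the two expected losses sum to at least $3\kappa qD/128$, so one of them exceeds $\kappa qD/100$. If it is the loss on A, fix the worst realization of the delays.
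\end{proof}

\paragraph{Part (i).}
The first two terms of \eqref{eq:minimax} are lower bounds by \eqref{eq:known} with $\tau=\lfloor\mu\rfloor$. For the third, we may assume $L,\sigma,\mu>0$. Apply Lemma~\ref{lem:two} with $q=\mu/(4T)$ and $\kappa=\min\{LD/4,\sigma/\sqrt q\}$. Instances of both types are then $L$-smooth, with variance at most $\sigma^2$ and average delay at most $\mu$. Moreover,
\[
\kappa qD=\min\left\{\frac{LD^2\mu}{16T},\ \frac{\sigma D}2\sqrt{\frac\mu T}\right\}.
\]
For the upper bound, Theorem~\ref{thm:main} with $\rho^2=\mu T$ gives $\Lambda_T$ times \eqref{eq:minimax} with the minimum replaced by its first entry. Theorem~\ref{thm:avg} gives the same with the second entry. Use whichever variant has the smaller bound.

\paragraph{Part (ii).}
Take $\kappa=D=1$, $L=4$, $q=\frac14T^{-p/(4-p)}$ and $\sigma=\sqrt q$. Instances of both types obey the moment bound $\rho_p=T(4q)^{1/p}=T^{1-1/(4-p)}$. With these parameters, the assumed guarantee is $O(C_TT^{-2/(4-p)})$. By Lemma~\ref{lem:two} it is at least $q/100$, which proves the claim.

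\paragraph{Part (iii).}
Take $\kappa=D=1$, $L=4$ and $q=\frac14T^{-1/3}$. The algorithm receives the same input on both types of instance. On type (A) we have $\sigma=0$ and $\mu\le T^{2/3}$. On type (B) we have $\mu=0$ and $\sigma\le T^{-1/6}$. In both cases \eqref{eq:minimax} is $O(T^{-2/3})$, whereas Lemma~\ref{lem:two} forces a loss of $\Omega(T^{-1/3})$. \qed

\end{document}
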